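# The Exact Price of Parameter-Free Sampling in Multiple Change Point Identification under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for locating change points under bandit feedback is usually told how many changes to report ($N$), at what confidence ($\delta$) and, on a continuous domain, to what precision ($\eta$). We determine what is lost when the sampling rule may not use these inputs. On the finite action space of Lazzaro & Pike-Burke (2025), either $N$ or $\delta$ can be withheld at no asymptotic cost. We prove that withholding both multiplies the sample complexity by an explicit factor, which lies between $1+\frac12+\dots+\frac1m$ and $m$ when there are $m$ changes. On a continuous domain we show that information spent on locating a change is subtracted from the evidence that the change exists. This gives the exact price of withholding all three inputs, which is twice as large when the changes are small. Withholding only the precision already costs a factor $1+1/\sqrt2$ in the limit of one small change. The lower bounds hold for all randomized sampling rules, and one simple algorithm matches them.

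## 1 Introduction

Measurements are often collected before anyone has decided what will be asked of them. A survey of the seafloor may be asked for its largest cliff with near certainty, or for ten cliffs with moderate confidence. A materials laboratory may want firm evidence of a phase transition in some temperature range, or a precise estimate of the transition temperature. Since each measurement is expensive, we would like one way of collecting data that serves every such request as quickly as a purpose-built experiment.

We study this question for piecewise constant bandits with unit-variance Gaussian noise. Let $\Delta_1\ge\dots\ge\Delta_m$ be the sizes of the changes, and put
$$h_k=8/\Delta_k^2,\qquad H_N=h_1+\dots+h_N.$$
Lazzaro & Pike-Burke (2025) showed that identifying any $N$ changes takes $H_N\log(1/\delta)$ samples as $\delta\to0$. They discuss two ways of sampling. Their algorithm MCPI finds the changes one at a time, largest first, and uses $\delta$ to decide when to move on. Directly tracking the optimal proportions does not use $\delta$, but it needs $N$, and they observe that it finds the large changes no sooner than the small ones. It is natural to ask for a rule with both advantages, especially since optimal sampling rules in fixed-confidence pure exploration do not normally need $\delta$.

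We show that no such rule exists, and we find exactly how close one can come. A single inequality describes the reporting times available to a sampling rule that uses neither $N$ nor $\delta$ (Theorems 4.1 and 4.3). We then turn to a continuous action space, where the precision $\eta$ is a third input. There, locating a change and certifying it compete for the same samples (Theorems 5.2 and 5.3).

The table gives the best possible ratio to the optimal sample complexity. Here $1/g_k$ is the capacity of a binary-input Gaussian channel whose inputs are $\Delta_k$ apart, and $G_N=g_1+\dots+g_N$.

| Withheld from the sampling rule | Best possible ratio |
|---|---|
| $N$ only, or $\delta$ only | $1$ |
| $N$ and $\delta$ (finite action space) | $\sum_{k\le m}h_k/H_k$ |
| $\eta$ only (one change) | tends to $1+1/\sqrt2$ as $\Delta_1\to0$ |
| $\delta$ and $\eta$ (one change) | $1+h_1/g_1$ |
| $N$, $\delta$ and $\eta$ | $\sum_{k\le m}h_k(1/H_k+1/G_k)$ |

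## 2 Related Work

**Change Points Across the Action Space.** The closest works are Lazzaro & Pike-Burke (2025) and Graf & Thuot (2026). The latter give non-asymptotic upper and lower bounds on a continuous domain. Their algorithm takes $N$, $\delta$ and $\eta$ as inputs, and its leading term is a numerical constant times $H_N\log(1/(\delta\eta))$. Our results show that no numerical constant is possible once the sampling rule loses $N$ and $\delta$.

**Fixed Confidence Pure Exploration.** For a single question, Track-and-Stop and its sticky variant are asymptotically optimal with sampling rules that do not use $\delta$ (Garivier & Kaufmann, 2016; Degenne & Koolen, 2019; Poiani et al., 2025). Kano et al. (2019) and Katz-Samuels & Jamieson (2020) report good arms one after another at a given $\delta$. We are not aware of earlier lower bounds for a rule that must serve all values of $N$ and $\delta$ together. A logarithmic price also appears in fixed-budget identification (Carpentier & Locatelli, 2016), where it comes from not knowing the instance. Our price on a finite action space applies even to a rule designed for the true environment.

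**Noisy Binary Search.** We use the posterior-median queries of Horstein (1963) and Burnashev & Zigangirov (1974). As in Dereniowski et al. (2021) and Gretta & Price (2023), we follow them with a short search among the queried points. Gu & Xu (2023) proved that search and verification costs add, with sharp constants, for known binary noise. Proposition 5.1 is a version of that statement and serves only as our benchmark. Splitting a divergence into a rate and an error exponent is familiar from unequal error protection (Borade et al., 2009).

**Scheduling.** Sharing time along a hyperbola is a known device in online search (Luby et al., 1993; Kirkpatrick, 2009). To handle randomized rules we use the completion-time inequality of single-machine scheduling (see Queyranne, 1993). Theorem 5.3 reduces to a competitive version of the inspection problem of Barlow et al. (1963).

## 3 Problem Setting

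At time $t$ the learner plays an action $a_t$ and observes $y_t=f(a_t)+\xi_t$, where the $\xi_t$ are independent $N(0,1)$ variables. We write $\phi_\theta$ for the density of $N(\theta,1)$, and
$$\ell=\log(1/\delta),\qquad r=\log(1/\eta).$$
The change points $x_1,\dots,x_m$ are indexed by decreasing size, with ties broken from left to right. We call this index the *rank*. The learner does not know $m$.

**Finite model** (Lazzaro & Pike-Burke, 2025). The actions are $1,\dots,K$, and $x$ is a change point if $f(x)\ne f(x+1)$. An environment is any $f$ without two consecutive change points. A *request* is a pair $(N,\delta)$, and a correct answer is a set of $N$ change points. We set $r=0$. An *instance* $v$ is a single environment. Our lower bounds in this model assume that every constant piece of $v$ has at least three arms.

**Continuous model** (Graf & Thuot, 2026). The action space is $[0,1]$. An environment is a right-continuous step function with finitely many change points, all in $(0,1)$. A request is a triple $(N,\delta,\eta)$, and a correct answer consists of $N$ points within distance $\eta$ of $N$ distinct change points.

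In this model a policy could be tuned to one exact set of locations, so we let the locations vary slightly. An instance $v$ specifies the values of the pieces and disjoint closed intervals $I_1,\dots,I_m\subset(0,1)$ of positive length. We write $\mathbb E_v[\tau]$ for the supremum of the expected stopping time over all locations $x_k\in I_k$.

**Definition 3.1.** A policy consists of a sampling rule, a stopping rule and a recommendation rule. It *answers* a request if, in every environment with at least $N$ changes, it stops almost surely and is correct with probability greater than $1-\delta$.

In the finite model these are the Any-$(N,\delta)$ policies of Lazzaro & Pike-Burke. Sampling rules may be randomized and are defined for all times.

**Definition 3.2.** A *method* $\pi$ assigns to every request a policy that answers it. The method *ignores* an input if its sampling rule does not depend on that input. Its stopping and recommendation rules may always use the whole request. For $n\le m$, its *ratio* is
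$$\rho_n(\pi,v)=\limsup_{\delta,\eta\to0}\ \max_{N\le n}\ \frac{\mathbb E_v[\tau_{N,\delta,\eta}]}{H_N\ell+G_Nr}.$$
Here $\delta$ and $\eta$ may vanish at any relative speed, and $\eta$ is omitted in the finite model.

The denominator is the asymptotically optimal sample complexity (Proposition 5.1). To define $G_N$ precisely, let $q_\Delta=\frac12(\phi_{-\Delta/2}+\phi_{\Delta/2})$ and
$$\operatorname{Cap}(\Delta)=\mathrm{KL}(\phi_{\Delta/2}\|q_\Delta),\qquad g_k=1/\operatorname{Cap}(\Delta_k).$$
Expanding the logarithms gives
$$\Delta^2/8=\operatorname{Cap}(\Delta)+\mathrm{KL}(q_\Delta\|\phi_0).\tag{1}$$

By Theorem 1 of Guo et al. (2005), the derivative of $\operatorname{Cap}$ with respect to $\Delta^2/8$ is the minimum mean squared error of estimating a uniform sign $S$ from $S\Delta/2+\xi$. This error is positive and nonincreasing in $\Delta$, and it tends to $1$ as $\Delta\to0$. Hence $\operatorname{Cap}$ is increasing and locally Lipschitz, and
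$$g_1/h_1\ge\dots\ge g_m/h_m\ge1,\qquad g_k/h_k\to1\ \text{ as }\Delta_k\to0.\tag{2}$$

## 4 Warm-Up: A Finite Action Space

### 4.1 Instance Dependent Lower Bound

Reporting change $k$ at confidence $\delta$ takes about $h_k\ell$ samples next to it. A request with small $N$ and tiny $\delta$ therefore needs many samples at a few changes. A request with large $N$ and moderate $\delta$ needs fewer samples at many changes. These two requests can have the same optimal stopping time while sharing little of their data. The following theorem measures the conflict.

**Theorem 4.1.** *In the finite model, suppose a method ignores $N$ and $\delta$. Let $c_N=\limsup_{\delta\to0}\mathbb E_v[\tau_{N,\delta}]/\log(1/\delta)$. Then*
$$\sum_{N=1}^m\frac{h_N}{c_N}\le1.\tag{3}$$

**Corollary 4.2.** *Every such method satisfies*
$$\rho_n(\pi,v)\ge\Lambda_n:=\sum_{k=1}^n\frac{h_k}{H_k}.$$
*If $c_N=H_N$ for some $N$, then $c_k\ge H_N$ for all $k<N$ and $c_k=\infty$ for all $k>N$.*

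See Appendix B for the proofs. The second statement shows that the drawback of direct tracking is shared by every optimal sampling rule that does not use $\delta$. Such a rule finds its first change no sooner than its $N$th.

Since $h_k\le H_k\le kh_k$, we have
$$1+\tfrac12+\dots+\tfrac1n\le\Lambda_n\le n.$$
Equal changes give the left end, and rapidly decreasing changes approach the right end. For example, the environment $v_2$ in the experiments of Lazzaro & Pike-Burke has changes of sizes $4$ and $2$, so $\Lambda_2=1.8$.

### 4.2 Upper Bounds

Inequality (3) is the only obstruction.

**Theorem 4.3.** *In the finite model, let $0<c_1\le\dots\le c_m<\infty$ satisfy (3). Then some method that ignores $N$ and $\delta$ has $\mathbb E_v[\tau_{N,\delta}]\le(c_N+o(1))\log(1/\delta)$ for every $N\le m$.*

*Moreover, one such method has $\rho_m=\Lambda_m$ on all instances at once. For each fixed $n$, one such method has $\rho_n=\Lambda_n$ on all instances with $m\ge n$.*

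A price remains when $\log(1/\delta)$ is known up to a constant factor.

**Proposition 4.4.** *Consider $m$ changes of equal size in the finite model. Suppose the sampling rule is told only that $\ell\in[L,BL]$, where $B>1$ is fixed. Measure the largest value of $\mathbb E_v[\tau_{N,\delta}]/(H_N\ell)$ over $N\le m$ and this range, as $L\to\infty$. The best possible ratio is at most $1+\log B$, and it tends to $1+\log B$ as $m\to\infty$.*

Both upper bounds use the algorithm of Section 5.3 and are proved in Appendix E.

## 5 Identifying Change Points to an Unknown Precision

We first record the benchmark.

**Proposition 5.1.** *In both models, answering a request with $N\le m$ takes at least $(1-o(1))(H_N\ell+G_Nr)$ samples in expectation as $\delta,\eta\to0$. Ratio $1$ is attained by a method that ignores $N$, and also by a method that ignores $\delta$.*

### 5.1 All three inputs unknown

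One might hope to reuse the samples of a binary search as evidence. Once the change has been located, we know which side each sample came from and can compare the two sides. However, an adaptive search also produces an apparent change when it is run on a flat function.

Lemma A.1 quantifies this effect. A sample near change $k$ supplies $1/h_k$ nats, which are divided between the location of the change and the evidence for it. Holding $\ell$ nats of evidence for a coarse interval and also knowing the location to within $e^{-r}$ takes at least $h_k(\ell+r)$ samples, to first order. Identity (1) shows how a median query divides its share. Combining this constraint with the conflict between different values of $N$ gives our main result.

**Theorem 5.2.** *In the continuous model, every method that ignores $N$, $\delta$ and $\eta$ satisfies*
$$\rho_n(\pi,v)\ge\Gamma_n:=\sum_{k=1}^nh_k\Big(\frac1{H_k}+\frac1{G_k}\Big).$$
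*Conversely, one such method satisfies, for every instance and every request with $N\le m$,*
$$\mathbb E_v[\tau_{N,\delta,\eta}]\le\Gamma_m(H_N\ell+G_Nr)+C_v(1+\ell+r)^{39/40},$$
*where $C_v$ depends only on the instance. For each fixed $n$, one such method satisfies the same bound with $\Gamma_n$ in place of $\Gamma_m$, whenever $N\le n\le m$.*

By (2), $\Lambda_n<\Gamma_n\le2\Lambda_n$, and $\Gamma_n/\Lambda_n\to2$ as the changes become small. For a single change of size $\Delta$, the price is $1+8\operatorname{Cap}(\Delta)/\Delta^2$. See Appendices B and E for the proof.

### 5.2 Only the precision unknown

Unlike $N$ and $\delta$, the precision cannot be withheld for free on its own. Evidence that a wide interval contains a change does not certify a narrow one. The learner must therefore keep interrupting the search to collect evidence again.

**Theorem 5.3.** *Let $v$ have one change, and write $h=h_1$ and $g=g_1$. The ratio $\rho=\rho_1(\pi,v)$ of any method that ignores $\eta$ satisfies $\rho>1$ and*
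$$(\rho-1)(\rho g/h-1)\ge\tfrac12.$$
*Some method that ignores $\eta$ has $\rho\le1+g/(\sqrt2\,h)$ on every such instance. Hence the best possible ratio tends to $1+1/\sqrt2$ as $\Delta_1\to0$.*

See Appendices C and E for the proof.

### 5.3 A Planned Approach and Upper Bounds

All our upper bounds come from one algorithm, run with different *plans*. A plan gives each rank $k$ two nondecreasing 1-Lipschitz functions $X_k,Y_k$ on $[0,\infty)$ that vanish at $0$. At stage $u$, we aim to have collected $X_k(u)$ nats of evidence for change $k$ and to know its location to within $e^{-Y_k(u)}$. The cost of the plan is
$$\operatorname{cost}(u)=\sum_{k=1}^m\int_0^u\max\{h_k(X_k'+Y_k'),\ g_kY_k'\}.$$

Theorem 5.2 uses the *harmonic plan*
$$X_k(u)=uh_1/H_k,\qquad Y_k(u)=uh_1/G_k.\tag{4}$$
If a bound $n$ on $N$ is given, both functions are set to zero for $k>n$. The algorithm evaluates (4) with its current estimates of the change sizes. Our other plans are fixed in advance.

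**Algorithm 1: Planned Change Point Identification (PCPI).** Put $u_i=i(i+1)/2$ and $\beta_i=i^{19/20}$. In round $i=1,2,\dots$, perform Step 1, and then Steps 2–5 for each flagged cell.

1. **Survey.** Divide $[0,1]$ into $\lceil i^{1/4}\rceil$ equal cells and play each endpoint $\lceil\sqrt i\rceil$ times. Flag a cell if its endpoint averages $\hat\theta^-,\hat\theta^+$ satisfy $\hat\Delta:=|\hat\theta^+-\hat\theta^-|>i^{-1/8}$. Number the flagged cells $j=1,2,\dots$ from left to right, and rank them by decreasing $\hat\Delta-ji^{-1/8}$. For the cell of rank $k$, let $X,Y$ be the increments of $X_k,Y_k$ over $[u_{i-1},u_i]$, and compute $\hat h,\hat g$ from $\hat\Delta$.

2. **Bracket.** Run binary search over all points of the closed cell that have been played so far. Classify each tested point by whether the average of $\lceil\sqrt i\rceil$ new samples is nearer to $\hat\theta^-$ or $\hat\theta^+$. This gives consecutive played points $a^-<a^+$. Put $w=a^+-a^-$.

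3. **Search.** Draw $U$ uniformly from $[0,1]$. The *window* is $[a^--Uw,\ a^-+(2-U)w]$, or $[a^-,a^+]$ if the former leaves $[0,1]$. Start with the uniform density on the window. For $n_s=\lceil\hat g(Y+\beta_i)\rceil$ steps, play its median and update it by Bayes' rule for a single change from $\hat\theta^-$ to $\hat\theta^+$. For these samples put $q_t=\frac12(\phi_{\hat\theta^-}+\phi_{\hat\theta^+})$.

4. **Certify.** Let $n_c\ge0$ be the smallest even integer with $n_s+n_c\ge\hat h(X+Y+2\beta_i)$. Play $a^-$ and $a^+$ each $n_c/2$ times, with $q_t=\phi_{\hat\theta^-}$ and $q_t=\phi_{\hat\theta^+}$ respectively.

5. **Score.** Summing over the samples of Steps 3 and 4, set
$$Z_{i,j}=\sum_t\log q_t(y_t)-\max_\theta\sum_t\log\phi_\theta(y_t).$$

**Stopping and recommendation.** At the end of round $i$, call a pair $(j,s)$ with $s\le i$ a *certificate* if:

- a flagged cell numbered $j$ exists in each of the rounds $s,\dots,i$;
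- the convex hull of its windows in these rounds has length at most $\eta$;
- $Z_{s,j}+\dots+Z_{i,j}\ge\ell+\log(4j^2s^2)$.

Stop when there are $N$ certificates with disjoint hulls, and return the midpoints of the hulls. The score is a predictive likelihood ratio, as in universal inference (Wasserman et al., 2020).

In the finite model, the cells are the pairs of adjacent arms, and each cell is its own bracket. We skip Steps 2 and 3 and set $Y_k=0$ and $n_s=0$. A certificate must use the same cell in all its rounds, and we stop when $N$ distinct cells have certificates.

**Proposition 5.4.** *PCPI answers every request. For each instance $v$ there is a constant $C_v$ with the following property, for the harmonic plan and for every plan fixed in advance. Let $N\le m$, and suppose that each $k\le N$ has a stage $u^{(k)}\le u$ with*
$$Y_k(u^{(k)})\ge r,\qquad X_k(u)-X_k(u^{(k)})\ge\ell.$$
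*Then $\mathbb E_v[\tau_{N,\delta,\eta}]\le\operatorname{cost}(u)+C_v(1+u)^{39/40}$.*

See Appendix D for the proof. We have not tried to optimize the remainder.

## 6 Discussion and future work

We have shown that the dependence of MCPI on $\delta$ cannot be removed while keeping its optimal reporting times, and we have computed what removing it costs. On a continuous domain, the competition between locating and certifying a change adds a further factor of up to two.

Three questions remain open. Theorem 5.3 is sharp only in the limit of a small change. We have not determined the price of withholding $N$ and $\eta$ when $\delta$ is known. Finally, our constants $C_v$ hide the cost of detecting closely spaced changes, which Graf & Thuot (2026) show can dominate at moderate confidence levels. It would be interesting to know whether withholding the request increases that cost too.

# Appendix

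## A Two Lemmas for the Lower Bounds

Let $L\to\infty$ along a sequence and fix $M\ge1$. For each $L$, consider a family of requests that share a sampling rule. We assume that:

- the families have bounded size;
- every request has $N\le m$ and $\ell,r\le ML$;
- $\delta$ and $\eta$ tend to zero uniformly over the family.

In the continuous model, draw the $x_k$ independently and uniformly from the $I_k$. Expected stopping times under this prior are at most their values under $\mathbb E_v$. Fix half-open intervals $I_k^+$ with disjoint closures in $(0,1)$, each containing $I_k$ in its interior. We use the following notation.

- A request *reports* change $k$ if it returns a point within $\eta$ of $x_k$.
- $n_k(t,0)$ is the number of samples in $I_k^+$ up to time $t$.
- For $s>0$, $n_k(t,s)$ is the number of samples within $4e^{-s}$ of $x_k$ up to time $t$.
- $D_k(t)=\min\{ML,-\log d\}$, where $d$ is the distance from $x_k$ to the nearest point played, or returned for a request in the family, by time $t$. If there is no such point, $D_k(t)=0$.

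In the finite model, reporting change $k$ means returning $x_k$. There $n_k(t,0)$ counts the samples at $x_k$ and $x_k+1$, and $D_k=0$.

**Lemma A.1.** *Fix $\varepsilon>0$. With probability tending to one, all requests in the family are answered correctly, and the following hold for all $k$ and all $t\le L^2$.*

*(a) $n_k(t,0)\ge g_kD_k(t)-\varepsilon L$.*

*(b) Suppose a request with parameters $\ell,r$ has reported change $k$ by time $t$. Let $s\le r$ be either $0$ or the $r$-value of a request in the family. Then*
$$n_k(t,s)\ge h_k\big(\ell+D_k(t)-s\big)-\varepsilon L.$$

*Proof.* Correctness follows from a union bound.

Let $\mathbb P$ be the joint law of the locations and the history, including the method's randomization. Let $\mathbb Q$ be obtained from it by changing the reward distributions in one region. The log-likelihood ratio up to time $t$ has one term for each of the $n$ samples taken in that region. In both cases below, under $\mathbb P$, each term has conditional mean $1/\omega$ for a constant $\omega$, and is a $\Delta_k$-Lipschitz function of the Gaussian noise.

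Fix $\varepsilon'>0$. By the maximal inequality for martingales with sub-Gaussian increments, the centered partial sums of the first $2\omega ML$ terms stay below $\varepsilon'L$, except with probability $e^{-cL}$. Suppose an event $E$ is determined by the locations and the history up to time $t$, and that $\mathbb Q(E)\le CL^2e^{-w}$ with $w\le2ML$. Changing measure gives
$$\mathbb P\big(E,\ n\le\omega(w-2\varepsilon'L)\big)\le e^{w-\varepsilon'L}\mathbb Q(E)+e^{-cL}\le CL^2e^{-\varepsilon'L}+e^{-cL}.\tag{5}$$

Now fix $k$, $t\le L^2$ and an integer $0\le d\le ML$.

*Part (a).* This is trivial in the finite model. In the continuous model, let the rewards in $I_k^+$ under $\mathbb Q$ be independent draws from the equal mixture of the two reward distributions on either side of $x_k$. Then $\omega=g_k$, whichever side is sampled. Under $\mathbb Q$, the history is independent of $x_k$ and contains $O(L^2)$ played or returned points. Hence $\mathbb Q(D_k(t)\ge d)\le CL^2e^{-d}$, and (5) applies with $w=d$.

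*Part (b).* If $s=0$, put $J=I_k$ and $J^+=I_k^+$. If $s>0$, partition $I_k$ into equal intervals of length between $e^{-s}/2$ and $e^{-s}$, and condition on the interval $J$ that contains $x_k$. Let $J^+$ be the half-open interval obtained by extending $J$ by $3e^{-s}$ on each side. In both cases every sample in $J^+$ is counted by $n_k(t,s)$.

Under $\mathbb Q$, let the mean on $J^+$ be the midpoint of the two values on either side of $x_k$. Then $\omega=h_k$. For large $L$, this is a valid environment with $m+1$ changes, none within $2\eta$ of $J$. It does not depend on the position of $x_k$ in $J$.

Reporting change $k$ requires returning a point within $\eta$ of $J$. This is an error under $\mathbb Q$, so it has probability at most $e^{-\ell}$. Given the history, $x_k$ is still uniform on $J$. Therefore
$$\mathbb Q\big(\text{the request reports $k$ by time $t$, and }D_k(t)\ge d\big)\le e^{-\ell}\cdot CL^2e^{s-d}.$$
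So (5) applies with $w=\ell+d-s$.

In the finite model, replace the means at $x_k$ and $x_k+1$ by their midpoint. Since every piece has at least three arms, the result has $m+1$ change points, no two consecutive, and $x_k$ is not among them. So (5) applies with $w=\ell$.

Finally, take a union bound over the polynomially many choices of $k$, $t$, $d$, $s$ and the request. Both claims follow by using $d=\lfloor D_k(t)\rfloor$ and choosing $\varepsilon'$ small enough. ∎

Now fix levels $0=z_0<z_1<\dots<z_J$. A *certification request* $(N,i)$ has $\ell=Lz_i$ and, in the continuous model, $r=\sqrt L$. A *localization request* $(N,i)$, used only in the continuous model, has $\ell=\sqrt L$ and $r=Lz_i$. Give either request the weight $p=h_N(z_i-z_{i-1})$.

**Lemma A.2.** *If a fixed set $\mathcal R$ of these requests shares a sampling rule for each $L$, then*
$$\liminf_{L\to\infty}\frac1L\sum_{q\in\mathcal R}p_q\,\mathbb E_v[\tau_q]\ge\frac12\Big(\sum_{q\in\mathcal R}p_q\Big)^2.$$

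*Proof.* Work on the event of Lemma A.1 and fix $t\le L^2$. Let $b_k$ be the highest level of a certification request that has reported change $k$ by time $t$, or $0$ if there is none. Define $b_k'$ in the same way for localization requests. Then $D_k(t)\ge Lb_k'$, so part (b) with $s=0$ gives
$$t/L\ge\sum_kh_k(b_k+b_k')-m\varepsilon.$$

If the certification request $(N,i)$ has been answered, then at least $N$ changes have $b_k\ge z_i$. Hence $\sum_kh_k\mathbf 1\{b_k\ge z_i\}\ge H_N$. Apply this with the largest such $N$, multiply by $z_i-z_{i-1}$, and sum over $i$. This shows that $\sum_kh_kb_k$ is at least the total weight of the answered certification requests. The same holds for localization requests. Taking $t=\tau_q$ gives
$$\tau_q/L\ge\sum_{q':\,\tau_{q'}\le\tau_q}p_{q'}-m\varepsilon.$$
For large $L$ this also holds when $\tau_q>L^2$.

Multiply by $p_q$ and sum over $q$. Every pair of requests appears in at least one order, so the double sum is at least $\frac12(\sum_qp_q)^2$. Take expectations, let $L\to\infty$, and then let $\varepsilon\to0$. ∎

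## B Proofs of the Lower Bounds in Sections 4 and 5.1

**Theorem 4.1.** For each $N$ with $c_N<\infty$, choose $c_N'>c_N$. Put $\sigma=\sum h_N/c_N'$, summing over these $N$. Take $z_i=i$ and the certification requests $(N,i)$ with $i\le T/c_N'$, for a large constant $T$.

Their total weight is $T\sigma+O(1)$. The left side of Lemma A.2 is at most
$$\sum_Nh_Nc_N'\sum_{i\le T/c_N'}i=\tfrac12T^2\sigma+O(T).$$
Letting $T\to\infty$ gives $\sigma\ge\sigma^2$, so $\sigma\le1$. Now let $c_N'\downarrow c_N$. ∎

**Corollary 4.2.** For the first claim, insert $c_N\le\rho_nH_N$ in (3).

For the second, note that the proof of (3) uses correctness only in environments with at least $m$ changes. We may therefore answer a request for $k<N$ changes with part of the answer for $N$. This gives
$$\sum_{k\le N}\frac{h_k}{\min(c_k,H_N)}+\sum_{k>N}\frac{h_k}{c_k}\le1.$$
The first sum is at least $1$, with equality only if $c_k\ge H_N$ for all $k\le N$. The second sum must then vanish. ∎

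**Proposition 4.4.** Take levels $1=z_1<\dots<z_J=B$ and the certification requests $(N,i)$ with $z_i\le w_N:=\min(B,m/N)$. Apply Lemma A.2 and let the mesh of the levels in $[1,B]$ tend to zero. The ratio $\rho$ then satisfies
$$\rho\sum_{N=1}^mN\,\frac{1+w_N^2}{2}\ge\frac12\Big(\sum_{N=1}^mw_N\Big)^2.$$
As $m\to\infty$, the Riemann sums $m^{-1}\sum w_N$ and $m^{-2}\sum N(1+w_N^2)$ both converge to $1+\log B$. ∎

**Proposition 5.1.** Apply Lemma A.1 to the single request, with $L=\ell+r$. We may assume that $\tau\le L^2$. Let $k$ be a reported change.

By (b) with $s=r$, at least $h_k\ell-\varepsilon L$ samples are counted by $n_k(\tau,r)$. In the continuous model, also apply (a) at the first time a point within $4e^{-r}$ of $x_k$ is played or returned. This gives at least $g_kr-\varepsilon L-O(1)$ further samples in $I_k^+$, all farther from $x_k$.

Sum over $N$ reported changes. Both $h_k$ and $g_k$ are nondecreasing in $k$, so $\tau\ge H_N\ell+G_Nr-O(\varepsilon L)$ with probability tending to one. ∎

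**Theorem 5.2.** Take $z_i=i$. For each $N\le n$, use the certification requests with $i\le T/H_N$ and the localization requests with $i\le T/G_N$. Their total weight is $T\Gamma_n+O(1)$.

Their benchmarks are $H_NLi+o(L)$ and $G_NLi+o(L)$ respectively. So Lemma A.2 gives
$$\rho_n\big(\tfrac12T^2\Gamma_n+O(T)\big)\ge\tfrac12\big(T\Gamma_n+O(1)\big)^2.$$
Let $T\to\infty$. ∎

## C Proof of the Lower Bound in Theorem 5.3

We first construct a hard distribution for the requested precision. For an unbounded sequence $0<z_1<z_2<\cdots$, define
$$\Phi(z)=\min\{i+z_i:\ i\ge1,\ z_i\ge z\}.$$
This is the cost of serving depth $z$ when we search at unit cost per unit of depth and pay one unit to certify at each $z_i$.

**Lemma C.1.** *For each $\alpha>0$ there is a random variable $\zeta\ge0$ with $\mathbb E\zeta=\alpha^2/2$ such that every such sequence has $\mathbb E\Phi(\zeta)\ge1+\alpha+\alpha^2/2$.*

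*Proof.* Let $\zeta$ be a sum of $\nu$ independent uniform variables on $[0,\alpha]$, where $\nu$ is independent of them and $\mathbb P(\nu\ge i)=(\alpha/(1+\alpha))^i$. Then $\mathbb E\nu=\alpha$ and $\mathbb E\zeta=\alpha^2/2$.

Put $S(x)=\mathbb P(\zeta>x)$ for real $x$, and $V(x)=\int_{x-\alpha}^\infty S$. Conditioning on the first summand gives $\int_{x-\alpha}^xS=(1+\alpha)S(x)$ for $x\ge0$. Since $S$ is nonincreasing, for $y\ge x\ge0$ we have
$$V(x)-V(y)=\int_{x-\alpha}^xS+\int_x^{y-\alpha}S\le(1+y-x)S(x).$$
Summing this inequality along the sequence, and using that $V$ is 1-Lipschitz,
$$\mathbb E\Phi(\zeta)=1+z_1+\sum_{i\ge1}(1+z_{i+1}-z_i)S(z_i)\ge1+z_1+V(z_1)\ge1+V(0).$$
Finally, $V(0)=\alpha+\mathbb E\zeta$. ∎

Next we extract such a sequence from a run of the method. Fix $\gamma\in(0,1/3)$ and a multiple $M\ge1$ of $\gamma$. Consider the requests with $N=1$, $\ell=L$ and $r=Lz$, for $z$ in the grid $\{\gamma,2\gamma,\dots,M\}$. They share a sampling rule. Write $\tau_z$ for their stopping times, and work on the event of Lemma A.1 with $\varepsilon=h\gamma$.

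Set $t_0=z_0=0$. While $z_i<M$, let $t_{i+1}=\min_{z>z_i}\tau_z$, and let $z_{i+1}$ be the smallest grid point that is at least $D_1(t_{i+1})/L$. The answer returned at time $t_{i+1}$ is correct, so $z_{i+1}>z_i$.

Put $s=L(z_i+\gamma)$. Every sample up to time $t_i$ is at distance at least $e^{-Lz_i}$ from $x_1$, which exceeds $4e^{-s}$ for large $L$. So if $t_{i+1}\le L^2$, part (b) gives
$$t_{i+1}-t_i\ge n_1(t_{i+1},s)\ge hL(1+z_{i+1}-z_i-3\gamma).$$
Hence $t_i\ge(1-3\gamma)hL(i+z_i)$ for every $i$. For large $L$ this also holds when $t_i>L^2$. It follows that every grid point $z$ satisfies
$$\tau_z\ge(1-3\gamma)hL\,\Phi(z).$$

Extend the sequence by $M+1,M+2,\dots$. Draw $\zeta$ from Lemma C.1 independently of the run, and let $\bar\zeta$ be the smallest grid point that is at least $\min(\zeta,M)$. Then
$$\bar\zeta\le\zeta+\gamma,\qquad\Phi(\zeta)\le\Phi(\bar\zeta)+2\lceil(\zeta-M)_+\rceil.$$
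Average $\tau_{\bar\zeta}$ over $\zeta$ and the run, and let $L\to\infty$. This gives
$$\rho\big(h+g(\alpha^2/2+\gamma)\big)\ge(1-3\gamma)h\big(1+\alpha+\alpha^2/2-2\,\mathbb E\lceil(\zeta-M)_+\rceil\big).$$
Letting $M\to\infty$ and then $\gamma\to0$, we obtain
$$\rho-1\ge\alpha-(\rho g/h-1)\alpha^2/2\qquad\text{for all }\alpha>0.$$
Small $\alpha$ shows that $\rho>1$. The choice $\alpha=1/(\rho g/h-1)$ completes the proof. ∎

## D Proof of Proposition 5.4

**Correctness.** Fix an environment and a pair $(j,s)$. Multiply the ratios $q_t(y_t)/\phi_{f(a_t)}(y_t)$ over the samples taken in Steps 3 and 4 for cell number $j$, from round $s$ onwards. The product is a nonnegative martingale starting at one.

If $f$ is constant on the hull of the windows in rounds $s,\dots,i$, this product is at least $\exp(Z_{s,j}+\dots+Z_{i,j})$. By Ville's inequality, the probability that $f$ is constant on the hull of some certificate is at most $\sum_{j,s}\delta/(4j^2s^2)<\delta$. Otherwise the $N$ disjoint hulls contain $N$ distinct change points. The same argument applies to the cells of the finite model.

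**One round.** From now on, constants depend only on the instance. They do not depend on the plan or on the locations $x_k\in I_k$. Call round $i$ *good* if the following hold.

1. The flagged cells are exactly those containing change points, their ranks are correct, and each bracket contains its change point.
2. For each $k$, the search shrinks the gap between the nearest played points on either side of $x_k$ by a factor of at least $\exp(Y_k(u_i)-Y_k(u_{i-1})+\beta_i/2)$.
3. For each $k$, the score is at least $X_k(u_i)-X_k(u_{i-1})+\beta_i/2$.
4. The round uses at most $\operatorname{cost}(u_i)-\operatorname{cost}(u_{i-1})+C\beta_i$ samples.

Property 2 is omitted in the finite model.

**Lemma D.1.** *Round $i$ always uses $O(i^{3/2})$ samples. There is $i_0$ such that each round $i\ge i_0$ is good with probability at least $1-\exp(-i^{1/10}/4)$.*

*Proof.* There are $O(i^{1/4})$ flagged cells. Each has $\hat h,\hat g=O(i^{1/4})$ and $X,Y\le i$. So the survey and Steps 3 and 4 use $O(i^{3/2})$ samples. Only these steps play new points, so each binary search in Step 2 makes $O(\log(i+1))$ tests. This proves the first claim.

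For large $i$, a cell containing a change has two neighboring cells, and no other change lies in any of the three. Each survey average is within $i^{-1/5}$ of its mean, except with probability $2\exp(-i^{1/10}/2)$. Suppose all of them are. Then the flags and ranks are correct for large $i$, including under ties, because $i^{-1/5}=o(i^{-1/8})$. Each test in Step 2 fails with probability at most $e^{-c\sqrt i}$. This gives property 1.

The estimates $\hat h,\hat g$ then have error $O(i^{-1/5})$, and the estimated increments $X,Y$ have error $O(i^{4/5})$. Property 4 follows, and $n_s+n_c=O(i)$.

For properties 2 and 3, condition on the history before Step 3 for change $k$, and rescale its window to $[0,1]$. Because of the shift $U$, the rescaled change point has density at most $2$. Introduce a reference law under which it is uniform and the two means equal $\hat\theta^-,\hat\theta^+$. The likelihood ratio of the true law to the reference law has second moment at most
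$$2\exp\big((n_s+n_c)i^{-2/5}\big)=\exp(O(i^{3/5})).$$
By Cauchy–Schwarz, it suffices to show that properties 2 and 3 fail with reference probability $O(e^{-ci^{4/5}})$.

*Property 2.* Each search step adds $\log(\phi_{\hat\theta^\pm}(y_t)/q_t(y_t))$ to the log-density at $x_k$, with the sign given by the side sampled. By symmetry, these terms are independent and identically distributed under the reference law. They are sub-Gaussian with mean $1/\hat g$. Except with probability $e^{-ci^{4/5}}$, the final density at $x_k$, in the original coordinates, is therefore at least
$$(2w)^{-1}\exp(Y+\beta_i-i^{9/10}).$$
The density is constant on the gap between played points that contains $x_k$, and it integrates to one. So the length of this gap is at most the reciprocal of the display. Since $i^{9/10}=o(\beta_i)$, property 2 follows.

*Property 3.* Under the reference law the Bayesian update is exact. Each query is a posterior median, so the search observations are independent with density $q_t$. The observations in Step 4 are independent of them. With $\bar\theta=(\hat\theta^-+\hat\theta^+)/2$,
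$$Z_{i,j}=\sum_t\log\frac{q_t(y_t)}{\phi_{\bar\theta}(y_t)}-\frac{\big(\sum_t(y_t-\bar\theta)\big)^2}{2(n_s+n_c)}.$$
By (1), the first sum has mean
$$(n_s+n_c)/\hat h-n_s/\hat g\ge X+\beta_i-O(1).$$
The sum inside the square has mean zero. Both sums have independent sub-Gaussian terms. Hence $Z_{i,j}\ge X+\beta_i-O(i^{9/10})$, except with probability $O(e^{-ci^{4/5}})$. In the finite model the same calculation applies with $n_s=0$ and no window. ∎

**Stopping time.** Let $i^*$ be the larger of $i_0$ and the last round that is not good. By Lemma D.1, all moments of $i^*$ are bounded. After round $i^*$, the brackets shrink to zero and the accumulated scores grow without bound. So PCPI stops almost surely in every environment with at least $N$ changes.

For $s\ge2i^*+2$, we have $\sum_{i^*<i<s}\beta_i/2\ge cs^{39/20}$. By property 2, the bracket of change $k$ in round $s$ has length at most
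$$\exp\big(-Y_k(u_s)+u_{i^*}+s-cs^{39/20}\big).$$
This is at most $\frac14e^{-Y_k(u_s)}$ once $s\ge i_1:=C_1(i^*)^2$, for a large integer $C_1$. The windows from round $s$ onwards all contain $x_k$ and are at most twice as long as this bracket. Their hull therefore has length at most $e^{-Y_k(u_s)}$. If $i_0$ is large enough, the hulls of different changes are disjoint.

Let $s_k$ and $s'$ be the first rounds with $u_{s_k}\ge u^{(k)}$ and $u_{s'}\ge u$. Put $i_2=C_2i_1^2$ for a large integer $C_2$. We claim that at the end of round $\max(s',i_2)$, each change $k\le N$ has a certificate starting at $s=\max(s_k,i_1)$.

The hull condition holds because $Y_k(u_s)\ge r$. By property 3, the total score is at least
$$X_k(u)-X_k(u_{s-1})+\sum_{i=s}^{\max(s',i_2)}\beta_i/2.$$
If $s=s_k$, this is at least $\ell+\beta_s/2$. If $s=i_1$, it is at least $\ell-u_{i_1}+ci_2^{39/20}$. Both exceed $\ell+\log(4m^2s^2)$ when $i_0$ and $C_2$ are large, which proves the claim.

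By property 4 and the first part of Lemma D.1,
$$\tau\le\operatorname{cost}(u_{s'})+O\big((s')^{39/20}\big)+O\big(i_2^{5/2}\big).$$
We have $s'=O(\sqrt{1+u})$ and $\operatorname{cost}(u_{s'})\le\operatorname{cost}(u)+O(s')$. The last term has bounded expectation, which completes the proof. ∎

## E Proofs of the Upper Bounds

Each bound follows by choosing a plan in Proposition 5.4. To *raise* a function means to increase it at unit speed while the functions not mentioned stay constant.

**Proposition 5.1.** To ignore $N$, treat the ranks in order: raise $Y_k$ to $r$ and then $X_k$ to $\ell$. To ignore $\delta$, raise $Y_1,\dots,Y_N$ together to $r$, and then raise $X_1,\dots,X_N$ together forever. In both cases the request is met at a stage $u=O(\ell+r)$ with $\operatorname{cost}(u)=H_N\ell+G_Nr$. ∎

**Theorem 4.3.** Take $X_k(u)=uc_1/c_k$. The request is met at $u=c_N\ell/c_1$, where
$$\operatorname{cost}(u)=c_N\ell\sum_kh_k/c_k\le c_N\ell.$$
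For the remaining statements, use the harmonic plan with $Y_k=0$. The request is met at $u=H_N\ell/h_1$, where $\operatorname{cost}(u)=\Lambda_nH_N\ell$. If no bound on $N$ is given, this holds with $n=m$. ∎

**Proposition 4.4.** Let $J=\lceil L\rceil$ and $z_i=B^{i/J}$ for $0\le i\le J$. Process the pairs $(k,i)$ in increasing order of $kz_i$, each time raising $X_k$ to $Lz_i$.

Given a request, let $z_i$ be the smallest level with $Lz_i\ge\ell$. The request is met once $(N,i)$ has been processed. At that stage,
$$u=\sum_kX_k(u)\le L\sum_{k\le Nz_i}\min(B,Nz_i/k)\le LNz_i(1+\log B).$$
Since the changes have equal size, $\operatorname{cost}(u)\le h_1u\le B^{1/J}(1+\log B)H_N\ell$. Finally, $B^{1/J}\to1$. ∎

**Theorem 5.2.** Use the harmonic plan (4), with $u^{(k)}=G_Nr/h_1$ and $u=(G_Nr+H_N\ell)/h_1$. By (2), $g_k/G_k\le h_k/H_k$, so the first term attains the maximum in the definition of the cost. Hence
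$$\operatorname{cost}(u)=uh_1\Gamma_n=\Gamma_n(H_N\ell+G_Nr).$$
If no bound on $N$ is given, this holds with $n=m$. ∎

**Theorem 5.3.** Draw $U$ uniformly from $[0,1]$ and place checkpoints at $\sqrt2\,\ell(U+i)$ for $i\ge0$. Alternately raise $Y_1$ to the next checkpoint and raise $X_1$ by $\ell$. This plan does not depend on $\eta$.

The request is met after the certification at the first checkpoint that is at least $r$, at a stage $u=O(\ell+r)$. This checkpoint has mean $r+\ell/\sqrt2$, and the expected number of earlier checkpoints is $r/(\sqrt2\,\ell)$. Since $h\le g$, the expected cost is
$$h\ell\Big(1+\frac r{\sqrt2\,\ell}\Big)+g\Big(r+\frac\ell{\sqrt2}\Big)\le\Big(1+\frac g{\sqrt2\,h}\Big)(h\ell+gr).$$
By (2), this upper bound and the lower bound of Appendix C both tend to $1+1/\sqrt2$ as $\Delta_1\to0$. ∎
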